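\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\proj}{proj}
\def\cE{\mathcal{E}}\def\cM{\mathcal{M}}\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}\def\cT{\mathcal{T}}\def\cV{\mathcal{V}}
\def\sE{\mathbb{E}}\def\sM{\mathbb{M}}\def\sP{\mathbb{P}}
\def\sQ{\mathbb{Q}}\def\sR{\mathbb{R}}\def\sW{\mathbb{W}}
\def\rmd{\mathrm{d}}\def\KL{\mathrm{KL}}\def\Ent{\mathrm{H}}

\title{A Short Proof of the Convergence of\\ Iterative Markovian Fitting on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
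\noindent Iterative Markovian Fitting (IMF) computes a Schr\"odinger Bridge by alternating between Markov processes and mixtures of Brownian bridges. Howard, Potaptchik and Deligiannidis extended it to trees, a setting that includes entropic Wasserstein barycentres. Their main theorem states that the bridge is the only fixed point and that the iterates converge to it in Kullback--Leibler divergence. We derive this theorem from one elementary inequality, obtained by conditioning on the midpoints of the edges. The same inequality characterises the bridge as the only Markov mixture of Brownian bridges with the prescribed marginals. The proof needs no compactness argument and no factorisation theorem for Schr\"odinger potentials. It assumes only that the marginals have finite second moments and finite entropy, and it gives a rate, which is geometric when the marginals have bounded support.
\end{abstract}

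\section{Introduction}

Many tasks in machine learning call for a coupling of several probability distributions. The Schr\"odinger Bridge (SB) selects one by finding the process closest to Brownian motion among those with the required marginals. When time is replaced by a tree, one obtains the TreeSB problem \citep{haasler,noble}, whose star-shaped instances are regularised versions of the Wasserstein barycentre problem \citep{agueh}.

IMF was introduced for two marginals by \citet{peluchetti} and \citet{shi}, the latter giving a simplified convergence proof. \citet{howard} carried that proof over to trees, in two stages. They first characterise the solution, using a factorisation theorem of \citet{lrz} and an integrability argument for the resulting potentials \citep{nutz}. They then decompose the Kullback--Leibler (KL) divergence along the tree, prove two Pythagorean identities, and appeal to the compactness argument of \citet{shi}. Such an argument has two delicate steps. Weak limits of Markov processes need not be Markov, and weak convergence need not imply convergence in KL.

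\paragraph{Contributions}
We prove the characterisation and convergence theorems of \citet[Theorems 3.1 and 3.5]{howard} without taking a limit of measures. As in earlier work, a Markovian projection lowers the objective by the KL divergence between its input and its output. The new step, Proposition~\ref{prop:mid}, shows that this divergence also controls how far the objective is from its minimum. Its proof is finite-dimensional and uses Bayes' rule and the inequalities of Jensen and Young. The characterisation is the case where the divergence is zero, and convergence follows from a scalar recursion, which also gives a rate (Table~\ref{tab}).

\begin{table}[h]
\centering
\caption{Convergence statements for IMF.}\label{tab}
\small
\begin{tabular}{@{}lll@{}}
\toprule
& \textbf{Setting} & \textbf{Rate}\\
\midrule
\citet{peluchetti,shi} & one edge, regularity assumptions & none\\
\citet{howard} & tree, regularity assumptions & none\\
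\citet{sokolov} & finite state space, discrete time & geometric\\
\citet{silveri} & one long edge, weak log-concavity & geometric\\
This paper & tree, finite second moments and entropy & see \eqref{eq:rate}\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\subsection{Schr\"odinger bridges on a tree}

Let $\cT$ be a finite tree with vertices $\cV$ and edges $\cE$, each edge $e$ being a segment of length $T^e>0$. We write $X$ for the canonical process on $C(\cT,\sR^d)$ and $X^e$ for its restriction to $e$. Marginals $\mu_i$ are prescribed on a non-empty set $\cS\subset\cV$ of $k$ vertices. Our only assumption, in force throughout, is that of \citet[Theorem 3.1]{howard}:
\begin{equation}\label{eq:A}
\text{each $\mu_i$ has finite second moment and finite differential entropy $\Ent(\mu_i)$.}\tag{A}
\end{equation}
Direct the edges away from a root $r\in\cS$. Under the reference measure $\sQ$, the value $X_r$ is distributed as Lebesgue measure and the increments along the edges are independent Brownian motions $\sigma B^e$. Rescaling space, we take $\sigma=1$. The TreeSB problem is to minimise $\KL(\sP\Vert\sQ)$ over
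\[
\Gamma=\{\text{probability measures }\sP:\ \sP_i=\mu_i\text{ for all }i\in\cS\}.
\]
Let $\sW$ be the law of the reference process started instead from $X_r\sim\mu_r$. On $\Gamma$, the functional $F(\sP)=\KL(\sP\Vert\sW)$ equals $\KL(\sP\Vert\sQ)+\Ent(\mu_r)$, so we may minimise $F$. The \emph{optimality gap} is
\[
\Delta(\sP)=F(\sP)-\inf_\Gamma F .
\]

\subsection{Iterative Markovian Fitting}

\begin{definition}[\textbf{Reciprocal measures and projection}]
The reciprocal projection $\proj_\cR(\sP)=\sP_\cS\,\sQ_{\cdot|\cS}$ draws $X_\cS$ from $\sP$ and the rest of the path from $\sQ$ given $X_\cS$. A measure is reciprocal if it equals its reciprocal projection.
\end{definition}

\begin{definition}[\textbf{Markov measures and projection}]
A probability measure is Markov if, whenever $\cT$ is split into two connected pieces meeting in one point, the restrictions of $X$ to the pieces are independent given the value at that point. For reciprocal $\Pi\in\Gamma$, the Markovian projection $\proj_\cM(\Pi)$ starts from $X_r\sim\mu_r$ and solves, along each edge $e=(u,v)$ in turn,
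\begin{equation}\label{eq:sde}
\rmd X^e_t=b^e(t,X^e_t)\,\rmd t+\rmd B^e_t,\qquad
b^e(t,x)=\sE_\Pi\Big[\frac{X_v-X^e_t}{T^e-t}\,\Big|\,X^e_t=x\Big].
\end{equation}
\end{definition}

Here a solution means a weak solution with $\int_0^{T^e}|b^e(t,X^e_t)|^2\rmd t<\infty$ almost surely. We will show that there is exactly one in law. It is therefore the usual solution under any assumptions that make \eqref{eq:sde} well posed. The TreeIMF iterates start from a reciprocal $\sP^0\in\Gamma$ and are given by
\[
\sP^{2n+1}=\proj_\cM(\sP^{2n}),\qquad \sP^{2n+2}=\proj_\cR(\sP^{2n+1}).
\]

\section{Convergence of Iterative Markovian Fitting on trees}

We state the two theorems and the two steps from which they follow. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Markovian and reciprocal processes}

\begin{theorem}[\textbf{TreeSB characterisation}]\label{th:char}
The TreeSB problem has a unique solution $\sP^*$. It is Markov and reciprocal, and no other element of $\Gamma$ has both properties.
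\end{theorem}

We obtain the last assertion in a quantitative form: a reciprocal measure close to \emph{some} Markov measure is nearly optimal. The tails of the marginals enter through
\[
\tau(L)=\max_{i\in\cS}\int(|y|^2-L)^+\,\mu_i(\rmd y),
\]
which tends to $0$ as $L\to\infty$ by \eqref{eq:A}.

\begin{proposition}[\textbf{Midpoint inequality}]\label{prop:mid}
There is a constant $C>0$, depending only on $\cT$, $\cS$, $d$ and the second moments of the $\mu_i$, such that for every reciprocal $\Pi\in\Gamma$, every Markov $\sM$ and every $L\ge1$,
\begin{equation}\label{eq:mid}
\Delta(\Pi)\le e^{CL}\,\KL(\Pi\Vert\sM)+C\tau(L).
\end{equation}
\end{proposition}

The proof uses one consequence of the Markov property: the $X_i$, $i\in\cS$, are independent given the values $Z$ at the edge midpoints. We write down a function $G(x,z)$ whose integral in $x$ equals $\Delta(\Pi)$ for \emph{every} $z$. If instead $z$ is drawn from the Gaussian law of $Z$ given $X_\cS=x$, the integral of $G^+$ is at most $\KL(\Pi\Vert\sM)$. For bounded $x$ these Gaussians dominate a common measure, which gives the first term of \eqref{eq:mid}. The remaining $x$ give the second.

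\subsection{Convergence of the iterates}

The second step is the case of the Pythagorean identity of \citet{shi} and \citet{howard} in which the comparison measure is Brownian. We give a direct proof, which also constructs the projection.

\begin{lemma}[\textbf{Decrease of the objective}]\label{lem:dec}
Let $\Pi\in\Gamma$ be reciprocal with $F(\Pi)<\infty$. Then $\sM=\proj_\cM(\Pi)$ is a well-defined Markov element of $\Gamma$, and $F(\Pi)-F(\sM)=\KL(\Pi\Vert\sM)$.
\end{lemma}

Together with \eqref{eq:mid}, this says that each round removes at least a fraction $e^{-CL}$ of the excess of the gap over $C\tau(L)$.

\begin{theorem}[\textbf{Convergence of TreeIMF}]\label{th:conv}
The solution $\sP^*$ is the only fixed point of TreeIMF. For every reciprocal $\sP^0\in\Gamma$, the iterates are well defined and $\KL(\sP^n\Vert\sP^*)\to0$. If $F(\sP^0)<\infty$, as holds for the independent coupling, then for all $n\ge0$ and $L\ge1$,
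\begin{equation}\label{eq:rate}
\KL(\sP^n\Vert\sP^*)\le(1-e^{-CL})^{\lfloor n/2\rfloor}\Delta(\sP^0)+C\tau(L).
\end{equation}
\end{theorem}

\paragraph{Rates}
If the marginals have bounded support, then $\tau(L)=0$ for some $L$ and convergence is geometric, whatever the edge lengths. If they are sub-Gaussian, then $\tau(L)=O(e^{-aL})$ for some $a>0$, and the choice $L=(\log n)/(2C)$ gives the rate $O(n^{-a/(2C)})$.

\section{Discussion}

\paragraph{Related work}
TreeIMF and the qualitative statements of Theorems~\ref{th:char} and~\ref{th:conv} are due to \citet{howard}, following \citet{peluchetti} and \citet{shi}. Conditioning on an intermediate time is an established way to exploit the Markov property of a reciprocal measure. It underlies the factorisation theorem of \citet{lrz}, and \citet{gushchin} and \citet{ksenofontov} showed that one intermediate time suffices to characterise the two-marginal bridge. Proposition~\ref{prop:mid} is a quantitative version of that idea. On finite state spaces, \citet{sokolov} bound the gap by a multiple of the one-step decrease, using strong convexity, Lipschitz gradients and a lower bound on the bridge kernel. Our use of such a lower bound is a minorisation in the manner of Doeblin. \citet{silveri} obtain rates from contraction estimates for the Markovian projection. Comparison of drift energies, as in Lemma~\ref{lem:dec}, is also used by \citet{cheng} in a problem with a free terminal marginal. We have not found \eqref{eq:mid} or \eqref{eq:rate} in the literature, even for one edge.

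\paragraph{Limitations}
Like the theorem of \citet{howard}, our result concerns exact projections and a Brownian reference. The factor $e^{CL}$ grows quickly with the dimension and as $\sigma\to0$, so \eqref{eq:rate} does not explain why a few iterations suffice in experiments. For unbounded marginals covered by \citet{silveri}, their rate is better than ours.

\paragraph{Conclusion and future work}
One inequality at the edge midpoints gives both the characterisation of the TreeSB solution and the convergence of TreeIMF. Since it allows any Markov $\sM$, it may also be useful for studying learned drifts.

\begin{thebibliography}{99}
\small
\bibitem[Agueh and Carlier(2011)]{agueh} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem[Brunick and Shreve(2013)]{brunick} G. Brunick and S. Shreve. Mimicking an It\^o process by a solution of a stochastic differential equation. \emph{Ann. Appl. Probab.} 23, 2013.
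\bibitem[Cheng and Xie(2026)]{cheng} X. Cheng and Y. Xie. Sinkhorn distributionally robust optimization via Schr\"odinger bridge matching. arXiv:2612.09308, 2026.
\bibitem[Csisz\'ar(1975)]{csiszar} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 1975.
\bibitem[F\"ollmer(1988)]{follmer} H. F\"ollmer. Random fields and diffusion processes. In \emph{Lecture Notes in Math.} 1362, Springer, 1988.
\bibitem[Gentiloni Silveri et al.(2025)]{silveri} M. Gentiloni Silveri, G. Conforti and A. Durmus. Exponential convergence guarantees for Iterative Markovian Fitting. \emph{NeurIPS}, 2025. arXiv:2510.20871.
\bibitem[Gushchin et al.(2024)]{gushchin} N. Gushchin, D. Selikhanovych, S. Kholkin, E. Burnaev and A. Korotin. Adversarial Schr\"odinger bridge matching. \emph{NeurIPS}, 2024.
\bibitem[Haasler et al.(2021)]{haasler} I. Haasler, A. Ringh, Y. Chen and J. Karlsson. Multimarginal optimal transport with a tree-structured cost and the Schr\"odinger bridge problem. \emph{SIAM J. Control Optim.} 59, 2021.
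\bibitem[Howard et al.(2025)]{howard} S. Howard, P. Potaptchik and G. Deligiannidis. Schr\"odinger bridge matching for tree-structured costs and entropic Wasserstein barycentres. \emph{NeurIPS}, 2025. arXiv:2506.17197.
\bibitem[Ksenofontov and Korotin(2025)]{ksenofontov} G. Ksenofontov and A. Korotin. Categorical Schr\"odinger bridge matching. \emph{ICML}, 2025.
\bibitem[L\'eonard(2012)]{leonard} C. L\'eonard. Girsanov theory under a finite entropy condition. In \emph{S\'eminaire de Probabilit\'es XLIV}, Springer, 2012.
\bibitem[L\'eonard et al.(2014)]{lrz} C. L\'eonard, S. R{\oe}lly and J.-C. Zambrini. Reciprocal processes. A measure-theoretical point of view. \emph{Probab. Surv.} 11, 2014.
\bibitem[Liptser and Shiryaev(2001)]{liptser} R. Liptser and A. Shiryaev. \emph{Statistics of Random Processes I}. Second edition, Springer, 2001.
\bibitem[Noble et al.(2023)]{noble} M. Noble, V. De Bortoli, A. Doucet and A. Durmus. Tree-based diffusion Schr\"odinger bridge with applications to Wasserstein barycenters. \emph{NeurIPS}, 2023.
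\bibitem[Nutz(2021)]{nutz} M. Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2021.
\bibitem[Peluchetti(2023)]{peluchetti} S. Peluchetti. Diffusion bridge mixture transports, Schr\"odinger bridge problems and generative modeling. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem[Shi et al.(2023)]{shi} Y. Shi, V. De Bortoli, A. Campbell and A. Doucet. Diffusion Schr\"odinger bridge matching. \emph{NeurIPS}, 2023. arXiv:2303.16852.
\bibitem[Sokolov and Korotin(2025)]{sokolov} K. Sokolov and A. Korotin. Exponential convergence rate for Iterative Markovian Fitting. arXiv:2508.02770, 2025.
\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:back} states the classical results that we use. Appendix~\ref{app:proofs} gives the proofs when $F(\sP^0)<\infty$, a condition that the earlier convergence arguments also need. Appendix~\ref{app:ext} removes that condition.

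\section{Background}\label{app:back}

Besides the chain rule and the data-processing inequality for KL, we use four general results. The last three are needed only to handle the SDE \eqref{eq:sde}. In them, $W_\nu$ is Wiener measure on $[0,T]$ with initial law $\nu$.

\paragraph{Entropy minimisation \textnormal{\citep[Theorems 2.1 and 2.2]{csiszar}}}
Let $R$ be a probability measure. Let $K$ be a convex set of probability measures, closed in total variation, on which $\KL(\cdot\Vert R)$ is somewhere finite. Then $\KL(\cdot\Vert R)$ has a unique minimiser $P^*$ in $K$, and $\KL(P\Vert P^*)\le\KL(P\Vert R)-\KL(P^*\Vert R)$ for all $P\in K$.

\paragraph{F\"ollmer's drift \textnormal{\citep{follmer,leonard}}}
If $\KL(P\Vert W_{P_0})<\infty$, there is a process $\beta$, adapted to $X$, such that $\sE_P\int_0^T|\beta_t|^2\rmd t<\infty$ and $X_t-X_0-\int_0^t\beta_s\rmd s$ is a $P$-Brownian motion in the filtration of $X$.

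\paragraph{Mimicking \textnormal{\citep[Corollary 3.7]{brunick}}}
Suppose that $\rmd X_t=\alpha_t\rmd t+\rmd B_t$ in some filtration, with $\sE\int_0^T|\alpha_t|\rmd t<\infty$. Put $b(t,x)=\sE[\alpha_t\,|\,X_t=x]$. Then $\rmd Y_t=b(t,Y_t)\rmd t+\rmd B_t$ has a weak solution such that $Y_t$ has the law of $X_t$ for every $t\in[0,T]$.

\paragraph{Girsanov's formula \textnormal{\citep[Chapter 7]{liptser}}}
Let $P$ be the law of a weak solution of $\rmd X_t=b(t,X_t)\rmd t+\rmd B_t$ with $X_0\sim\nu$. If $A=\int_0^T|b(t,X_t)|^2\rmd t$ is finite $P$-almost surely, then
\begin{equation}\label{eq:girsanov}
\frac{\rmd P}{\rmd W_\nu}=\mathbf 1_{\{A<\infty\}}\exp\Big(\int_0^Tb(t,X_t)\cdot\rmd X_t-\frac A2\Big).
\end{equation}
In particular, there is at most one such law.

\section{Proofs}\label{app:proofs}

\subsection{Existence and uniqueness of the solution}\label{app:exist}

Let $Z=(X^e_{T^e/2})_{e\in\cE}$. Under $\sQ$, the Lebesgue density of $(X_\cV,Z)$ is a product of heat kernels, one for each half-edge, and each kernel involves only one vertex. Integrating out the vertices outside $\cS$, we find that $(X_\cS,Z)$ has density
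\begin{equation}\label{eq:factor}
e^{-c(x)}\,q(z|x)=\kappa(z)\prod_{i\in\cS}\kappa_i(x_i,z).
\end{equation}
Here $c$, $\log\kappa$ and the $\log\kappa_i$ are polynomials of degree at most two. The conditional density $q(\cdot|x)$ of $Z$ given $X_\cS=x$ is a non-degenerate Gaussian, with mean linear in $x$ and fixed covariance.

Put $\mu=\bigotimes_{i\in\cS}\mu_i$. A reciprocal $\Pi\in\Gamma$ has the same conditional law given $X_\cS$ as $\sW$, and $\sW_\cS$ has density $\mu_r(x_r)e^{-c(x)}$. Hence
\begin{equation}\label{eq:static}
F(\Pi)=\KL(\Pi_\cS\Vert\sW_\cS)=\KL(\Pi_\cS\Vert\mu)+\int c\,\rmd\Pi_\cS-\sum_{i\in\cS\setminus\{r\}}\Ent(\mu_i).
\end{equation}
This is finite when $\Pi_\cS=\mu$. As $\Gamma$ is convex and closed in total variation, $F$ has a unique minimiser $\sP^*$ in $\Gamma$, and
\begin{equation}\label{eq:csiszar}
\KL(\sP\Vert\sP^*)\le\Delta(\sP)\qquad\text{for all }\sP\in\Gamma.
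\end{equation}
The map $\proj_\cR$ preserves $\Gamma$, and by data processing it does not increase $F$. Thus $\sP^*$ is reciprocal.

\subsection{The midpoint inequality}

\begin{proof}[Proof of Proposition~\ref{prop:mid}]
Assume $\KL(\Pi\Vert\sM)<\infty$. Expectations are under $\Pi$, and $C$ may increase from line to line.

\textbf{Step 1: conditioning on the midpoints.}
Fix $i\in\cS$ and cut the edges at $i$ at their midpoints. Under $\sM$, each piece cut off is independent of the rest of the path given the value at its cut point. So $X_i$ is independent of the other vertex values given $Z$. As $i$ is arbitrary, $\sM(X_\cS\in\cdot\,|Z)$ is a product measure. Among product measures $m$, the divergence $\KL(\eta\Vert m)$ is least when $m$ has the marginals of $\eta$. The chain rule therefore gives
\[
\KL(\Pi\Vert\sM)\ge I:=\sE\,\KL\Big(\Pi(X_\cS\in\cdot\,|Z)\,\Big\Vert\,\bigotimes_{i\in\cS}\Pi(X_i\in\cdot\,|Z)\Big).
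\]
Under $\Pi$, the pair $(X_\cS,Z)$ has law $\Pi_\cS(\rmd x)\,q(z|x)\rmd z$. Define
\begin{gather*}
p(z)=\sE[q(z|X_\cS)],\qquad p_i(z|x_i)=\sE[q(z|X_\cS)\,|\,X_i=x_i],\\
\psi(x,z)=\sum_{i\in\cS}\log p_i(z|x_i)-(k-1)\log p(z)-\log q(z|x).
\end{gather*}
By Bayes' rule, $\Pi(X_i\in\rmd x_i|Z=z)=p_i(z|x_i)\mu_i(\rmd x_i)/p(z)$. So $I$ is the divergence of the law of $(X_\cS,Z)$ from the probability measure $e^{\psi}q\,\rmd\mu\,\rmd z$. Since $I<\infty$, we can write $\Pi_\cS=f\mu$, and
\begin{equation}\label{eq:I}
I=\iint\big(f\log f-f\psi-f+e^{\psi}\big)\,q\,\rmd\mu\,\rmd z.
\end{equation}

\textbf{Step 2: the size of $\psi$.}
Let
\[
w(x)=k^{-2}\sum_{i,j\in\cS}\sE\big[|X_j|^2\,\big|\,X_i=x_i\big].
\]
The terms with $i=j$ give $|x|^2\le k^2w(x)$. We have $-C(1+|x|^2+|z|^2)\le\log q(z|x)\le C$. The upper bound passes to $\log p$ and $\log p_i$, and Jensen's inequality bounds them below by the corresponding expectations of $\log q$. Hence
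\begin{equation}\label{eq:size}
|\psi(x,z)|\le C\big(1+w(x)+|z|^2\big).
\end{equation}
For any coupling $\nu$ of the $\mu_i$, two more applications of Jensen's inequality give
\begin{equation}\label{eq:tail}
\int(w-L)^+\rmd\nu\le k^{-2}\sum_{i,j\in\cS}\sE\Big[\big(\sE[|X_j|^2\,|\,X_i]-L\big)^+\Big]\le\tau(L).
\end{equation}
In particular $f\psi q$ is integrable, so $f\log f\in L^1(\mu)$ by \eqref{eq:I}.

\textbf{Step 3: a formula for the gap.}
By \eqref{eq:static}, $\sP^*_\cS=g\mu$ with $g\log g\in L^1(\mu)$. Set
\[
G(x,z)=f\log f-g\log g-(f-g)\big(1+\psi(x,z)\big),
\]
with $f$ and $g$ evaluated at $x$. By \eqref{eq:factor}, $\psi(\cdot,z)+c$ is a sum of $\mu_i$-integrable functions of the single coordinates $x_i$. It therefore has the same integral under $f\mu$ and $g\mu$, and \eqref{eq:static} yields
\begin{equation}\label{eq:gap}
\int G(x,z)\,\mu(\rmd x)=\Delta(\Pi)\qquad\text{for every }z.
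\end{equation}
Young's inequality states that $a(1+\psi)-a\log a\le e^\psi$ for $a\ge0$. Taking $a=g$ and $a=f$ shows that the bracket in \eqref{eq:I} is at least $G$ and at least $0$. Thus
\begin{equation}\label{eq:plus}
\iint G^+q\,\rmd\mu\,\rmd z\le I.
\end{equation}

\textbf{Step 4: averaging over $z$.}
Let $\gamma(z)$ be the uniform probability density on the unit ball. If $w(x)\le2L$, then $\gamma\le e^{CL}q(\cdot|x)$, so
\[
\int G\gamma\,\rmd z\le e^{CL}\int G^+q\,\rmd z.
\]
If $w(x)>2L$, then $1+w\le3(w-L)$. Using \eqref{eq:size} and $\int|z|^2q\,\rmd z\le C(1+w)$, we get
\[
\int G\gamma\,\rmd z=\int Gq\,\rmd z+(f-g)\int\psi\,(q-\gamma)\,\rmd z\le\int G^+q\,\rmd z+C(f+g)(w-L)^+.
\]
Integrate these bounds against $\mu$. By \eqref{eq:gap}, \eqref{eq:plus} and \eqref{eq:tail}, we obtain $\Delta(\Pi)\le e^{CL}I+C\tau(L)$.
\end{proof}

\subsection{Properties of the Markovian projection}

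\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Fix $e=(u,v)$ and drop it from the notation. Under $\Pi$, the path along $e$ is a Brownian bridge given its endpoints. In its filtration enlarged by $X_v$, it has drift $\alpha_t=(X_v-X_t)/(T-t)$, which is integrable because $\sE_\Pi|\alpha_t|=O((T-t)^{-1/2})$. By the chain rule, its law has divergence at most $F(\Pi)$ from $W_{\Pi_u}$, so in its own filtration it has a square-integrable F\"ollmer drift $\beta$. Uniqueness of the semimartingale decomposition gives $\beta_t=\sE_\Pi[\alpha_t\,|\,X_{[0,t]}]$ for almost every $t$. Hence $b(t,X_t)=\sE_\Pi[\beta_t\,|\,X_t]$, and
\begin{equation}\label{eq:energy}
\sE_\Pi\int_0^T|b(t,X_t)|^2\rmd t<\infty.
\end{equation}

Mimicking, applied to $\alpha$, gives a solution of \eqref{eq:sde} with the same one-time marginals as $\Pi$ on $e$. It has the same energy \eqref{eq:energy}, so by Girsanov's formula it is the unique solution started from $\Pi_u$. Composing these solutions from the root outwards, we see that $\sM$ is well defined and has the marginal of $\Pi$ at every point of $\cT$. Its density $D=\rmd\sM/\rmd\sW$ is the product over the edges of the expressions \eqref{eq:girsanov}. For any split of the tree, $D$ is a function of one piece times a function of the other, so $\sM$ inherits the Markov property from $\sW$. Moreover,
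\[
F(\sM)=\sE_\sM\log D=\frac12\sum_{e}\sE_\sM\int|b^e|^2\rmd t=\frac12\sum_{e}\sE_\Pi\int|b^e|^2\rmd t.
\]

Finally, $\Pi\ll\sW$, and $D>0$ holds $\Pi$-almost surely by \eqref{eq:energy}. Since $b^e(t,X^e_t)=\sE_\Pi[\beta^e_t\,|\,X^e_t]$,
\[
\sE_\Pi\log D=\sum_e\sE_\Pi\int\Big(b^e\cdot\beta^e-\frac12|b^e|^2\Big)\rmd t=F(\sM).
\]
Therefore $\KL(\Pi\Vert\sM)=F(\Pi)-\sE_\Pi\log D=F(\Pi)-F(\sM)$.
\end{proof}

\subsection{Characterisation and convergence}

\begin{proof}[Proof of Theorem~\ref{th:char}]
By Appendix~\ref{app:exist}, $\sP^*$ exists, is unique and is reciprocal. By Lemma~\ref{lem:dec}, $\proj_\cM(\sP^*)$ lies in $\Gamma$ and has no larger objective, so it equals $\sP^*$. Thus $\sP^*$ is Markov, and is a diffusion of the form \eqref{eq:sde} along each edge. Conversely, let $\sP\in\Gamma$ be Markov and reciprocal. Taking $\Pi=\sM=\sP$ in \eqref{eq:mid} and letting $L\to\infty$ gives $\Delta(\sP)=0$, so $\sP=\sP^*$.
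\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Suppose $F(\sP^0)<\infty$. Both projections preserve $\Gamma$ and do not increase $F$, so the iterates are well defined and $\Delta_n=\Delta(\sP^n)$ is finite and non-increasing. By Lemma~\ref{lem:dec} and Proposition~\ref{prop:mid},
\[
\Delta_{2n}-\Delta_{2n+2}\ \ge\ \KL(\sP^{2n}\Vert\sP^{2n+1})\ \ge\ e^{-CL}\big(\Delta_{2n}-C\tau(L)\big).
\]
By induction, $\Delta_{2n}\le(1-e^{-CL})^n\Delta_0+C\tau(L)$. Monotonicity and \eqref{eq:csiszar} now give \eqref{eq:rate}. Letting $n\to\infty$ and then $L\to\infty$ shows that $\KL(\sP^n\Vert\sP^*)\to0$.

If $F(\sP^0)=\infty$, Lemma~\ref{lem:init} below allows us to start this argument from $\sP^2$. We have seen that both projections fix $\sP^*$. Since the iterates converge to $\sP^*$ from every start, there is no other fixed point.
\end{proof}

\section{Extension to initial couplings of infinite entropy}\label{app:ext}

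The following lemma covers initialisations such as deterministic couplings.

\begin{lemma}[\textbf{Finite entropy after one step}]\label{lem:init}
For every reciprocal $\Pi\in\Gamma$, the projection $\sM=\proj_\cM(\Pi)$ is a well-defined Markov element of $\Gamma$ with $F(\sM)<\infty$.
\end{lemma}

\begin{proof}
It suffices to prove \eqref{eq:energy}, since the second paragraph of the proof of Lemma~\ref{lem:dec} then applies unchanged. Fix an edge and rescale it to $[0,1]$. Its endpoints are square integrable. Also $\Ent(X_1)$ is finite: by \eqref{eq:A} if the vertex is in $\cS$, and otherwise because $X_1$ is Gaussian with fixed non-degenerate covariance given $X_\cS$.

Jointly with the endpoints, $X_t$ has the law of $X_0+tU+a_t\xi$, where $U=X_1-X_0$, $a_t^2=t(1-t)$ and $\xi$ is an independent standard Gaussian. Let $\rho_t$ be its density, and put
\[
m_t=\sE[U|X_t],\qquad s_t=\nabla\log\rho_t(X_t)=-\sE[\xi|X_t]/a_t,\qquad J_t=\sE|s_t|^2\le d/a_t^2.
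\]
Then $b(t,X_t)=m_t+ts_t$, so we need only show that $\int_{3/4}^1J_t\,\rmd t<\infty$.

The density $\rho_t$ solves the continuity equation with velocity $y_t=\sE[U+\dot a_t\xi\,|\,X_t]=m_t+(t-\tfrac12)s_t$. For $3/4<t'<1$, integration by parts gives
\begin{equation}\label{eq:debruijn}
\Ent(X_{t'})-\Ent(X_{3/4})=-\int_{3/4}^{t'}\sE[y_t\cdot s_t]\,\rmd t\le\int_{3/4}^{t'}\Big(2\,\sE|U|^2-\frac{J_t}{8}\Big)\rmd t.
\end{equation}
To justify this, insert a smooth compactly supported cut-off $\chi(x/N)$ equal to $1$ for $|x|\le N$. On $[3/4,t']$, the density is $C^1$ and $|\log\rho_t(x)|=O(1+|x|^2)$ by Jensen's inequality. The term containing $\nabla\chi$ is thus at most a constant times $\int_{3/4}^{t'}\sE\big[|X_t||y_t|\mathbf 1_{\{|X_t|\ge N\}}\big]\rmd t$, which tends to $0$ as $N\to\infty$.

Conditioning reduces entropy, and Gaussians maximise it for a given second moment. Hence
\begin{align*}
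\Ent(X_t)&=\Ent(X_1)+\Ent(X_t|X_1)-\Ent(X_1|X_t)\\
&\ge\Ent(X_1)+\Ent(a_t\xi)-\Ent(X_1-X_t)
\ge\Ent(X_1)-\frac d2\log\Big(1+\frac{(1-t)\,\sE|U|^2}{t\,d}\Big).
\end{align*}
The left side of \eqref{eq:debruijn} is therefore bounded below as $t'\uparrow1$, and $\int_{3/4}^1J_t\,\rmd t<\infty$.
\end{proof}

\end{document}
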